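# A Square-Root Law for Federated Routing under Dual Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In routing-prediction federated learning, a server learns to send each query to the client most likely to have produced it. We study how accurately this can be done with $n$ records and $b$ bits of communication when the baseline feature distribution is unknown. For every correctly specified model with a bounded Lipschitz parametrization, we give a protocol with squared Hellinger risk $\widetilde O(1/n+1/\sqrt{nb})$. It needs no convexity, identifiability or overlap between clients. The hidden factors and the minimum budget are polynomial in the numbers of clients and classes, the dimensions, and logarithms. For $b\le n$, every interactive protocol has worst-case risk $\Omega(1/\sqrt{nb})$, already with two clients, two latent components, planar features and coefficients of size polynomial in $n$. Thus pooled accuracy costs polylogarithmically many bits with one component and fixed encoders, but nearly $n$ bits with two components. For mixtures with logarithmically many components, we also determine the minimax routing regret, up to logarithms, for every margin exponent $\kappa$. Matching the pooled regret costs $\widetilde\Theta(n^{\max(2,\kappa)/(2+\kappa)})$ bits. The main tool is a coding theorem for a receiver who holds samples from a nearby distribution. Our protocols use public randomness and are not computationally efficient.

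## 1 Introduction

Routing-prediction federated learning (FL) uses the differences between clients to decide which client should answer a query [2]. The router is learned through a density ratio model (DRM) [4], in which each client's feature distribution tilts a common, unspecified baseline. FedSPM [1] allows each client to be a mixture of several tilts. It thereby models *dual heterogeneity*: variation both between and within clients.

With pooled data, the unknown baseline causes little difficulty, because it cancels from the conditional law of the client given the query. In a federation, each client observes only one class of this classification problem. A feature that is common at one hospital may be specific to that hospital, or it may be common everywhere. Only communication can tell these cases apart. We therefore ask: *how accurately can routing and prediction be learned under dual heterogeneity with a given amount of communication?*

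Existing results leave this open. The analysis of FedSPM gives approximate stationarity under assumptions on a surrogate objective [1]. Statistical guarantees for federated routers assume fixed encoders and strong convexity [2, 3]. Distributed boosting handles general classes with noiseless labels [5, 6], whereas client identity is noisy wherever clients overlap. Agnostic lower bounds use adversarial samples [7] and do not describe what additional data can buy.

We show that the worst-case effective sample size is $\sqrt{nb}$, the geometric mean of the number of records and the number of bits. Our contributions are:

- **A general protocol.** For any correctly specified, bounded Lipschitz model, including mixtures with neural encoders, we attain risk $\widetilde O(1/n+1/\sqrt{nb})$ once $b\ge\widetilde O(1)$. The protocol also satisfies an oracle inequality under misspecification (Theorem 2).
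- **A matching lower bound.** With two latent components and coefficients of polynomial size, no protocol improves on $1/\sqrt{nb}$ for $b\le n$, whatever its number of rounds (Theorem 3).
- **The cost of routing decisions.** For mixtures with logarithmically many components, we find the minimax routing regret up to logarithms for every margin exponent. The bits needed for pooled accuracy are not monotone in that exponent (Theorem 4).
- **A coding theorem.** On a finite domain, and for a fixed finite family of statistics, the equivalent of $k$ samples can be sent in $\widetilde O(1+kH^2+k^2/s)$ bits. Here both parties hold $s\ge16k$ samples, from distributions at Hellinger distance $H$ (Theorem 1).

## 2 Method

**Problem Formulation.** Client $i\in[m]$ holds $n_i$ independent records from a law $P_i$ on $[-1,1]^d\times[K]$. Put $n=\sum_i n_i$ and $\rho_i=n_i/n$. Draw $I\sim\rho$ and $(X,Y)\sim P_I$. Let $\mu$ be the law of $X$ and $f^*(i,y\mid x)$ the conditional law of $(I,Y)$. Let $r(i\mid x)=\sum_y f^*(i,y\mid x)$. We call the $N=mK$ pairs $(i,y)$ *cells*.

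A *$b$-bit protocol* lets clients write at most $b$ bits in total on a public board, interactively and with public and private randomness. The server's output depends only on the board and the public randomness. Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We evaluate an estimate $\hat f$ and a router $\hat\imath$ by

$$
\mathcal R(\hat f)=\int H^2\big(f^*(\cdot\mid x),\hat f(\cdot\mid x)\big)\,d\mu,\qquad
\operatorname{Reg}(\hat\imath)=\int\big[\max_i r(i\mid x)-r(\hat\imath(x)\mid x)\big]\,d\mu .
$$

The risk $\mathcal R$ controls both tasks: plug-in routing and plug-in label prediction each have excess error at most $2\sqrt{\mathcal R}$. Throughout, $n$ exceeds a large absolute constant, and $\lesssim$ hides absolute constants unless stated otherwise.

### 2.1 Semiparametric Mixture Model

In FedSPM, component $c\in[C]$ of client $i$ has feature density $\exp(\gamma_{ic}+\xi_{ic}^\top h_c(x))$ with respect to an unknown baseline $G$. It also has a softmax predictor $P_{ic}(y\mid x)$. Absorbing the mixing weights and $\rho_i$ into the intercepts gives

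$$
f_\zeta(i,y\mid x)\ \propto\ \sum_{c=1}^C\exp\big(\gamma_{ic}+\xi_{ic}^\top h_c(x)\big)P_{ic}(y\mid x),\tag{1}
$$

where $\zeta\in\Theta$ collects all parameters, including those of the encoders. Conversely, if $f^*=f_\zeta$, the data follow the FedSPM model with $G\propto\mu/\sum_{i,c}e^{\gamma_{ic}+\xi_{ic}^\top h_c}$. An unrestricted baseline is therefore the same as an unrestricted $\mu$. Our upper bounds apply to any family $\{f_\zeta\}$, not only to (1).

### 2.2 Coding with the Receiver's Sample

Let $\nu$ be a measure of mass $|\nu|\le1$ on a finite set $\mathcal X$, and write $\nu\psi=\sum_x\nu(x)\psi(x)$. A *draw from $\nu$* equals $x$ with probability $\nu(x)$ and is a blank $\perp$ otherwise.

**Theorem 1.** Let $\Psi$ be a finite family of functions $\mathcal X\to[-1,1]$. Let $\Lambda\ge\log(n|\mathcal X||\Psi|)$ and $16\le16k\le s\le n$. A sender holds $s$ independent draws from $\nu$, and a receiver independently holds $s$ draws from $\nu'$. Both measures are unknown.

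For every $\ell$ there is a public-coin protocol with one $\ell$-bit message, after which the receiver either abstains or outputs a measure $\hat\nu$. For some $L\asymp\Lambda^{3/2}\log^{5/2}n$ and an absolute constant $c_1$:

1. Except with probability $3n^{-3}$, the receiver abstains or
$$|\hat\nu\psi-\nu\psi|\le\tfrac12\nu\psi^2+L/k\quad\text{for all }\psi\in\Psi.\tag{2}$$
2. The receiver abstains with probability at most $1/4$ whenever
$$\ell\ \ge\ c_1\Lambda\Big(1+kH^2(\nu,\nu')+\frac{k^2}{s}(|\nu|+|\nu'|)\Big).\tag{3}$$

Up to the factor $L$, (2) is the accuracy provided by $k$ raw samples. The sender subsamples its data and builds a differentially private synthetic measure. The receiver runs a smoothed version of the same procedure on its own data. The two output distributions are so close that a short hash identifies the sender's output.

### 2.3 Federated Training and Inference

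The protocol compares cells in pairs. For a pair $(a,a')$, it maintains a public estimate $q(x)$ of the probability of $a$ given that the cell is $a$ or $a'$.

The owner of $a$ keeps each record with probability $1-q(x)$, and the owner of $a'$ keeps each record with probability $q(x)$. If $q$ were correct, the two thinned measures would be equal. In general, their squared Hellinger distance is the current error $D$.

Improving $q$ requires the equivalent of $k\approx L/D$ samples. The term $kH^2$ in (3) is then about $L$ at every stage. The term $k^2/s$ allows progress until $D\approx1/\sqrt{nb}$. Finally, the server combines the pairwise estimates at each query. App. B gives the full algorithm.

### 2.4 Risk Analysis

**Assumption 1 (Regularity).** Each $n_i\ge12\log n$. For some $B\ge2$, we have $\Theta\subseteq[-B,B]^p$ and

$$H\big(f_\zeta(\cdot\mid x),f_{\zeta'}(\cdot\mid x')\big)\le B\max\{\|\zeta-\zeta'\|_\infty,\|x-x'\|_\infty\}.$$

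Set $\Lambda=(p+d)\log(Bn)$. The notation $\widetilde O$ hides fixed powers of $N$ and $\Lambda$. Since $B$ enters only through its logarithm, the assumption covers (1) with bounded weights and Lipschitz neural encoders. It allows client distributions that are nearly singular to each other.

**Theorem 2 (Upper bound).** Under Assumption 1, let $b\ge c_2N^2\Lambda^3\log^5n$ for a large absolute constant $c_2$. There is a $b$-bit protocol with $O(\log^2n)$ rounds such that, for all $P_1,\dots,P_m$,

$$
\mathbb E\,\mathcal R(\hat f)\ \lesssim\ N\inf_{\zeta}\mathcal R(f_\zeta)+N^3\Lambda^2\log^5 n\,\Big(\frac1n+\frac1{\sqrt{nb}}\Big).
$$

For the lower bounds, take two clients with $n_1=2n_2$. Let $\mathcal P(d,C)$ contain all pairs $(P_1,P_2)$ that follow (1) with $C$ components, identity encoders on $[-1,1]^d$, coefficients in $[-n^3,n^3]$, and $K=2$ uniform labels. Assumption 1 holds for this model with $\log B\lesssim\log(nd)$. Let $\operatorname{gap}(x)$ be the difference between the two largest values of $r(\cdot\mid x)$.

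**Theorem 3 (Lower bound with two components).** For $1\le b\le n$, every $b$-bit protocol satisfies

$$
\sup\mathbb E\,\mathcal R(\hat f)\gtrsim\frac1{\sqrt{nb}}\qquad\text{and}\qquad\sup\mathbb E\operatorname{Reg}(\hat\imath)\gtrsim\frac1{\sqrt{nb}}.
$$

The suprema are over members of $\mathcal P(2,2)$ with $\operatorname{gap}\ge1/4$ almost surely.

Routing regret also depends on how often two clients are nearly tied. We use Tsybakov's condition [19].

**Assumption 2 (Margin).** For some $\kappa\ge0$ and $A\ge1$, we have $\mu\{\operatorname{gap}\le t\}\le At^\kappa$ for all $t>0$.

**Theorem 4 (Routing regret).** Put

$$
\varepsilon_\kappa(n,b)=n^{-\frac{1+\kappa}{2+\kappa}}+(nb)^{-\min\{\frac{1+\kappa}{4+\kappa},\,\frac12\}} .
$$

Constants in this theorem may depend on $\kappa$ and $A$.

1. Under Assumptions 1 and 2, suppose $f^*=f_\zeta$ for some $\zeta\in\Theta$ and $b\ge c_3N^2\Lambda^3\log^6n$ for a large absolute constant $c_3$. Then a $b$-bit protocol, given $\kappa$, attains $\mathbb E\operatorname{Reg}\lesssim N^6\Lambda^4\log^{13}n\cdot\varepsilon_\kappa(n,b)$.
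2. Let $d=C=\lceil2\log_2n\rceil$, let $b\ge1$, and let $A$ be large enough in terms of $\kappa$. Every $b$-bit protocol has $\mathbb E\operatorname{Reg}\gtrsim\varepsilon_\kappa(n,b)$ on some member of $\mathcal P(d,C)$ satisfying Assumption 2.

All proofs are in App. C.

## 3 Consequences for Dual Heterogeneity

**One component versus two.** Suppose $C=1$, the encoders are fixed and bounded by $B$, $\Theta$ is a box, and the model is correct. The negative conditional log-likelihood is then convex and additive over clients. A cutting-plane method minimizes it to additive error one using $\widetilde O(1)$ bits [9]. The usual bracketing bound gives the resulting estimate risk $\widetilde O(1/n)$ [10]. This benchmark is classical.

By Theorems 2 and 3, the minimax risk on $\mathcal P(2,2)$ with the same polylogarithmic budget is $\widetilde\Theta(n^{-1/2})$. Recovering the pooled rate requires $\widetilde\Omega(n)$ bits, essentially the cost of uploading the data. In the worst case, further components and learned encoders cause no further loss in the exponent.

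**Rounds of federated EM.** Running FedSPM for $T$ rounds with $w$-bit numbers on $\mathcal P(2,2)$ uses $O(wT)$ bits. Its worst-case risk is therefore $\Omega((nwT)^{-1/2})$ while this budget is at most $n$. This holds for every initialization and local solver. For polylogarithmic $w$, no sharper analysis can guarantee pooled accuracy in substantially fewer than $n$ rounds.

**Effect of the margin.** For the class in Theorem 4(2), the following hold up to logarithms. The last row uses Theorems 2 and 3 and the bound $\operatorname{Reg}\le64\mathcal R$, valid for plug-in routing when $\operatorname{gap}\ge1/4$.

| Margin | Pooled regret | Bits needed to attain it |
|---|---|---|
| $0\le\kappa\le2$ | $n^{-(1+\kappa)/(2+\kappa)}$ | $n^{2/(2+\kappa)}$ |
| $\kappa\ge2$ | $n^{-(1+\kappa)/(2+\kappa)}$ | $n^{\kappa/(2+\kappa)}$ |
| $\operatorname{gap}\ge1/4$ | $n^{-1}$ | $n$ |

The cost is smallest at $\kappa=2$, where it is $\sqrt n$. For smaller $\kappa$, the obstacle is a weak difference spread over many queries. For larger $\kappa$, it is a rare subpopulation with a strong difference.

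## 4 Conclusion

Under dual heterogeneity with an unknown baseline, $n$ records and $b\le n$ bits are worth $\sqrt{nb}$ pooled records in the worst case, up to the factors stated above. Two latent components force this loss, and one protocol matches it for all bounded Lipschitz models.

The dependence on $N$ and $\Lambda$ is not claimed to be sharp. The protocol is computationally inefficient, and its output need not belong to the model. The lower bounds use coefficients that grow with $n$, and Theorem 4(2) uses logarithmically many components. Differential privacy serves only as a proof device; we make no privacy claim for the transcript.

## A Related Work on Communication and Stability

Distributed boosting learns realizable classes with communication logarithmic in the inverse error [5, 6]. Agnostic learning can require $\widetilde\Omega(1/\epsilon)$ transmitted examples [7]. The closest sample–communication tradeoff we know is for two-party closeness testing, where $n$ samples on $M$ points require $\widetilde\Theta(M^2/n^2)$ bits at constant distance [8]. Our problem is estimation over a general model, with only logarithmic dependence on the domain size.

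Several ingredients come from earlier work:

- Lemma 1 is a variance-sensitive variant of the relative-error data release of [11]. It combines private multiplicative weights [12] with individual charging [13].
- Bun et al. [14] convert private algorithms into replicable ones at a quadratic cost in samples. This corresponds to Theorem 1 with $\nu=\nu'$ and $k\lesssim\sqrt s$. Lemma 2 extends the connection to $k$ of order $s$ and to unequal distributions.
- The hashing step follows [15], and the update is a logistic boosting step [16].
- The lower bound combines the rectangle inequality of [17] with a Fisher information bound in the style of [18].
- The localization in Theorem 4 is borrowed from plug-in active learning [20].

## B The Federated Algorithm

**Pooled records.** Public coins draw $I_1,\dots,I_{\lfloor n/2\rfloor}$ independently from $\rho$. Client $I_j$ assigns its next unused record to index $j$. By a Chernoff bound, some client runs out with probability at most $\sum_ie^{-n_i/6}\le1/n$. At an additive cost $O(1/n)$, we may thus assume i.i.d. records $(X_j,I_j,Y_j)$, each held by client $I_j$. Since constant factors are immaterial, we again write $n$ for their number.

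**Discretization.** Round $x$ to a point $[x]$ in a grid $\mathcal X$ of mesh $1/(Bn)$. Take a $1/(Bn)$-net $\Theta_0\subseteq\Theta$ in the supremum norm. Then $\log(n|\mathcal X||\Theta_0|)\lesssim\Lambda$. The algorithm also receives a public region $S$ and ignores records outside it.

**One pair of cells $(a,a')$.** Let $\mathcal G$ contain the functions $f_\zeta(a\mid\cdot)/(f_\zeta(a\mid\cdot)+f_\zeta(a'\mid\cdot))$ on $\mathcal X$ for $\zeta\in\Theta_0$, with $0/0=1/2$. Set

$$T\asymp\log^2n,\qquad s=\lfloor n/(4T)\rfloor,\qquad \ell\asymp b/(N^2\log^3n),\qquad q_0\equiv1/2 .$$

For $t=0,\dots,2T-1$, write $q=q_t$ and proceed as follows.

1. Take two fresh batches of $s$ indices. In the first, the owner of $a$ (the sender) keeps each rounded feature $x$ from cell $a$ with probability $1-q(x)$. In the second, the owner of $a'$ (the receiver) keeps each from cell $a'$ with probability $q(x)$. All other entries are blank.
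2. For $g\in\mathcal G$ put
$$\phi_g=\frac13\Big(\frac{g(1-q)}{g(1-q)+(1-g)q}-\frac12\Big).$$
Run Theorem 1 with $\Psi=\{\phi_g\pm2\phi_g^2:g\in\mathcal G\}$ for every power of two $k\le s/16$.
3. Let $\hat\nu'$ be the receiver's empirical measure. For every $g$ and every $k$ with an output $\hat\nu_k$, the receiver computes
$$\hat J_k(g)=\hat\nu_k(\phi_g-2\phi_g^2)-\hat\nu'(\phi_g+2\phi_g^2)-2L/k .$$
If the largest value is positive, it announces the corresponding $g$.
4. If some $g$ was announced, add $\phi_g$ to the logit of $q$ and clip the result to $[1/n,1-1/n]$. This gives $q_{t+1}$. Otherwise $q_{t+1}=q_t$.

Return $\hat q_{aa'}=q_t$, with $t$ uniform on $\{T,\dots,2T-1\}$.

**Combining pairs.** Write $e_q=(\sqrt q,\sqrt{1-q})$. At a query $x$, the server minimizes

$$
\mathcal L_x(v)=\sum_{a<a'}\operatorname{dist}\big((v_a,v_{a'}),\ \mathbb R\,e_{\hat q_{aa'}([x])}\big)^2
$$

over nonnegative unit vectors $v\in\mathbb R^N$. It returns $\hat f(a\mid x)=\hat v_a^2$.

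All pairs run in parallel. The protocol has $O(\log^2n)$ rounds and uses $O(N^2T(\ell\log n+\Lambda))$ bits, which is at most $b$ for a suitable constant in $\ell$. The budget in Theorem 2 makes $\ell$ at least a large multiple of $\Lambda L$.

## C Mathematical Details

The proof has four parts. Lemmas 1 and 2 yield Theorem 1. Lemma 3 analyzes one pair of cells and leads to Theorem 2. Repeating that protocol on shrinking regions gives Theorem 4(1). Lemma 5 supplies both lower bounds.

### C.1 Additional Notation

Let $\Delta(\nu,\nu')=\sum_x(\nu-\nu')^2/(\nu+\nu')$, so that $H^2\le\Delta\le2H^2$. For probability measures we use $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and the inequality of [21, Lemma 5]:

$$
\mathrm{KL}(P\|Q)\le\big(2+\log\|P/Q\|_\infty\big)H^2(P,Q).\tag{4}
$$

Test functions vanish at $\perp$. For an input $z\in(\mathcal X\cup\{\perp\})^s$, let $\sigma$ be the counting measure of its non-blank entries.

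### C.2 Key Lemmas for Coding

**Lemma 1 (Private synthetic measure).** In the setting of Theorem 1, there is a randomized map $\mathcal M$ from inputs to a finite set of measures on $\mathcal X$ with two properties.

1. If $z,z'$ differ in one entry, then $\Pr(\mathcal M(z)\in F)\le2\Pr(\mathcal M(z')\in F)+1/n$ for every $F$.
2. With probability at least $1-n^{-3}$, the output $W$ satisfies $|W\psi-\sigma\psi|\le\frac18\sigma\psi^2+O(\Lambda^{3/2}\log^{5/2}n)$ for all $\psi\in\Psi$.

*Proof.* Replace $\Psi$ by $\Psi\cup(-\Psi)$. Set $V_0=1024\log(n|\mathcal X|)$. Take $\beta\asymp\Lambda^{-1/2}\log^{-3/2}n$ with a small constant, and $\alpha\asymp\Lambda/\beta$ with a large constant.

Run $\lfloor\log_2n\rfloor+1$ phases, starting with $\mathcal X_1=\mathcal X$. Phase $j$ begins with active set $\mathcal A=\mathcal X_j$, and with $Q\equiv1/|\mathcal X|$ and $V\equiv0$ on $\mathcal X_j$. It repeats the following at most $n$ times.

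- Give each $\psi$ the score $(\sigma-Q)g-\frac18\sigma g^2$, where $g=\psi1_{\mathcal A}$. Give an extra option, "stop", the score $2\alpha$.
- Draw an option with probability proportional to $\exp(\beta\cdot\text{score})$. If it is "stop", end the phase.
- Otherwise set $Q\leftarrow Q(1+g/16)$ and $V\leftarrow V+g^2$. Remove from $\mathcal A$ every point with $V>V_0$.

At the end of the phase, retain $Q1_{\mathcal A}$ and set $\mathcal X_{j+1}=\mathcal X_j\setminus\mathcal A$. Output the sum of the retained measures.

*Accuracy.* By a union bound, with probability $1-n^{-3}$ every selected score is within $\alpha$ of the maximum. Each update then has score at least $\alpha$. In phase $j$, consider

$$\Phi=\sum_{x\in\mathcal X_j}\big[\sigma(x)\log(|\mathcal X|Q(x))-Q(x)+1/|\mathcal X|\big].$$

It starts at zero and never exceeds $\sigma(\mathcal X_j)\log(n|\mathcal X|)+1$. An update increases it by at least

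$$\tfrac1{16}(\sigma-Q)g-\tfrac1{256}\sigma g^2\ \ge\ \tfrac{\alpha}{16}+\tfrac1{256}\sigma g^2 .$$

Hence there are fewer than $n$ updates, and the phase ends with "stop". Moreover,

$$V_0\,\sigma(\mathcal X_{j+1})\le\sigma V\le256\big(\sigma(\mathcal X_j)\log(n|\mathcal X|)+1\big).$$

So $\sigma(\mathcal X_{j+1})\le(\sigma(\mathcal X_j)+1)/4$. This integer at least halves in each phase and ends at zero.

At "stop", all scores are at most $3\alpha$, so

$$|(\sigma-Q)(\psi1_{\mathcal A})|\le\tfrac18\sigma(\psi^21_{\mathcal A})+3\alpha .$$

The final active sets are disjoint and carry all of $\sigma$. Summing over phases proves (2) of the lemma.

*Privacy.* Suppose the inputs differ by replacing $x$ with $x'$. Given a common history, let $D(\cdot)$ be $\beta$ times the difference of their scores. Then $D(\text{stop})=0$ and $|D(\psi)|\le2\beta(|g(x)|+|g(x')|)$.

Let $D_t$ be its value at the option selected in step $t$. In each phase a point accumulates at most $V_0+1$ in $V$. Hence $\sum_tD_t^2\lesssim\beta^2\Lambda\log n$ along every history. With $\lambda=4\log n$, our choice of $\beta$ gives $3\lambda^2\sum_tD_t^2\le1$ and $\lambda|D|\le1/4$.

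The log-likelihood ratio of step $t$ is $\ell_t=D_t+\log\mathbb E_te^{-D}$, where $\mathbb E_t$ averages over that selection under the first input. For $|y|\le1/4$, we have $e^{y-3y^2}\le1+y-y^2$ and $e^{-y}\le1-y+y^2$. Therefore

$$
\mathbb E_te^{\lambda\ell_t-3\lambda^2D_t^2}\le e^{\lambda\mathbb E_tD-\lambda^2\mathbb E_tD^2}\,e^{-\lambda\mathbb E_tD+\lambda\mathbb E_tD^2}\le1 .
$$

It follows that $\mathbb Ee^{\lambda\sum_t\ell_t}\le e$. Thus $\Pr(\sum_t\ell_t>\log2)\le e2^{-\lambda}\le1/n$, which proves (1) of the lemma. ∎

Let $Z$ and $Z'$ be the sender's and receiver's samples, and put $\theta=k/s\le1/16$. Form $\tilde Z$ by keeping each entry of $Z$ with probability $\theta$ and blanking it otherwise. Let $p_Z$ be the law of $W=\mathcal M(\tilde Z)$ given $Z$.

Let $R_{Z'}$ be the output law of $\mathcal M$ when its entries are independent with laws

$$
\vartheta_j=(1-\tfrac1n)\big(\theta\delta_{Z_j'}+(1-\theta)\delta_\perp\big)+\tfrac1n\operatorname{Unif}(\mathcal X\cup\{\perp\}).
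$$

The receiver can compute $R_{Z'}$.

**Lemma 2 (Divergence bound).** With $\omega=|\nu|+|\nu'|$,

$$\mathbb E\,\mathrm{KL}(p_Z\|R_{Z'})\lesssim\Lambda\big(1+k\Delta(\nu,\nu')+k^2\omega/s\big).$$

*Proof.* Let $\bar p$ be the marginal law of $W$. The left side equals

$$I(Z;W)+\mathbb E\log\frac{\bar p(W)}{R_{Z'}(W)},$$

where $W$ is independent of $Z'$. We bound the two terms separately.

*Step 1: the mutual information.* Independence gives $I(Z;W)\le\sum_jI(Z_j;W\mid Z_{-j})$. Fix $j$ and $Z_{-j}$. Let $m_z$ be the output law given $\tilde Z_j=z$. The output law given $Z_j=z$ is $P_z=m_\perp+\theta(m_z-m_\perp)$.

Privacy gives $\sum_w(m_z-2m_\perp)_+\le1/n$. Where $m_z\le3m_\perp$, we have $(\sqrt{P_z}-\sqrt{m_\perp})^2\le4\theta^2m_\perp$. Elsewhere this quantity is at most $2\theta(m_z-2m_\perp)$. Hence

$$H^2(P_z,m_\perp)\le(4\theta^2+2/n)1_{z\ne\perp}.$$

Let $\bar P$ mix $m_\perp$, with weight $1-1/n$, with the uniform average of all the $P_z$. Then $P_z/\bar P\le n(|\mathcal X|+1)$ and $H^2(m_\perp,\bar P)\le2/n$. By (4),

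$$I(Z_j;W\mid Z_{-j})\le\mathbb E\,\mathrm{KL}(P_{Z_j}\|\bar P)\lesssim\Lambda(\theta^2|\nu|+1/n).$$

Summing gives $I(Z;W)\lesssim\Lambda(1+k^2|\nu|/s)$.

*Step 2: simulating the posterior with the receiver's sample.* Let $\tau$ be the law of $\tilde Z_j$, that is, a draw from $\theta\nu$. Given $W$ and $Z'$, we generate $\hat Z_1,\dots,\hat Z_s$ sequentially. Let $\pi_j$ be the conditional law of $\tilde Z_j$ given $(W,\tilde Z_{<j})$, evaluated at $(W,\hat Z_{<j})$. Define

$$
E=\{x:\ 0<\nu(x)\le2\nu'(x),\ \pi_j(x)\le4\theta\nu(x)\},\qquad a(z)=1_E(z)\frac{\pi_j(z)}{\nu'(z)} .
$$

Then $a\le8\theta\le1/2$ and $\bar a:=\pi_j(E)\le4\theta|\nu|\le1/4$.

With probability $a(Z_j')$, set $\hat Z_j=Z_j'$. Otherwise draw $\hat Z_j$ from $\pi_j$ conditioned on the complement of $E$. Call this conditional law $\tilde\pi_j$. Since $Z_j'$ is independent of $(W,\hat Z_{<j})$, averaging $\tilde\pi_j$ over $Z_j'$ gives exactly $\pi_j$. Thus $(W,\hat Z)$ has the same law as $(W,\tilde Z)$.

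Write $\mathcal M(w\mid z)$ for the output probabilities. Changing measure gives

$$R_{Z'}(W)\ge\mathbb E\Big[\mathcal M(W\mid\hat Z)\prod_j\frac{\vartheta_j}{\tilde\pi_j}(\hat Z_j)\ \Big|\ W,Z'\Big].$$

By Bayes' rule, $\mathcal M(W\mid\hat Z)=\bar p(W)\prod_j(\pi_j/\tau)(\hat Z_j)$. Jensen's inequality now yields

$$
\mathbb E\log\frac{\bar p(W)}{R_{Z'}(W)}\le\sum_j\mathbb E\,\Xi_j,\qquad\Xi_j=\log\frac{\tilde\pi_j\,\tau}{\pi_j\,\vartheta_j}(\hat Z_j).\tag{5}
$$

*Step 3: one term of (5).* We first record two probability bounds.

If $\nu(x)>2\nu'(x)$, then $x$ contributes at least $\nu(x)/6$ to $\Delta$. So $\hat Z_j$ is such a point with probability at most $6\theta\Delta$.

Next, condition on $\tilde Z_{<j}$. Let $m_z$ now be the law of $W$ given $\tilde Z_j=z$, and let $\bar m$ be its $\tau$-average. Privacy gives $m_z(F)\le2\bar m(F)+1/n$. Taking $F=\{m_z>4\bar m\}$ shows $m_z(F)\le2/n$. Since $\pi_j(z)/\tau(z)=m_z(W)/\bar m(W)$,

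$$\Pr\big(\pi_j(\hat Z_j)>4\tau(\hat Z_j)\big)\le2/n.\tag{6}$$

There are three cases.

(a) $\hat Z_j\in\mathcal X\setminus E$. Here $\tilde\pi_j/\pi_j\le4/3$ and $\vartheta_j\ge1/(n(|\mathcal X|+1))$, so $\Xi_j\lesssim\Lambda$. This case contributes $O(\Lambda(\theta\Delta+1/n))$ to $\mathbb E\,\Xi_j$.

(b) $\hat Z_j=x\in E$. Then $Z_j'=x$, and

$$\Xi_j\le\log\frac{\nu(x)}{\nu'(x)}+\frac2n\le\frac{\nu(x)}{\nu'(x)}-1+\frac2n .$$

The marginal law of $\hat Z_j$ is $\tau$. Using (6) and $\nu/\nu'-1\ge-1$, this case contributes at most

$$\theta\sum_{x:\,\nu\le2\nu'}\nu\Big(\frac\nu{\nu'}-1\Big)+\frac4n .$$

Points with $\nu=\nu'=0$ are omitted from such sums.

(c) $\hat Z_j=\perp$. Write $\iota=1_{Z_j'\ne\perp}$. Then

$$
\Xi_j\le\log\frac{(1-a(Z_j'))(1-\theta|\nu|)}{(1-\bar a)(1-\theta\iota)}+\frac2n\le\Upsilon+\bar a^2+\theta^2\iota+\frac2n,
$$

where $\Upsilon=\bar a-a(Z_j')+\theta\iota-\theta|\nu|$. We have $\mathbb E\Upsilon=\theta(|\nu'|-|\nu|)$, $|\Upsilon|\le9\theta$ and $\Pr(\hat Z_j\ne\perp)=\theta|\nu|$. So this case contributes at most $\theta(|\nu'|-|\nu|)+25\theta^2\omega+2/n$.

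The first-order terms in (b) and (c) combine as follows:

$$
\sum_{\nu\le2\nu'}\nu\Big(\frac\nu{\nu'}-1\Big)+|\nu'|-|\nu|
=\sum_{\nu\le2\nu'}\frac{(\nu-\nu')^2}{\nu'}+\sum_{\nu>2\nu'}(\nu'-\nu)\le3\Delta .
$$

Hence $\mathbb E\,\Xi_j\lesssim\Lambda(\theta\Delta+\theta^2\omega+1/n)$. Summing over $j$ completes the proof. ∎

### C.3 Proof of Theorem 1

Let $\mathcal W$ be the range of $\mathcal M$. Public coins provide independent uniform pairs $(w_j,u_j)\in\mathcal W\times[0,1]$ and an independent random $\ell$-bit hash of each index.

The sender finds the first index $j^*$ with $u_{j^*}\le p_Z(w_{j^*})$ and sends its hash. Then $W=w_{j^*}$ has law $p_Z$, and $\mathbb Ej^*=|\mathcal W|$.

Put $\Gamma_0=2^\ell/(100n^3)$. The receiver lists the indices $j\le100|\mathcal W|$ with $u_j\le\Gamma_0R_{Z'}(w_j)$. It outputs $\hat\nu=w_j/k$ for the first listed index with the received hash, and abstains if there is none. The expected list size is at most $100\Gamma_0$. A false match therefore has probability at most $n^{-3}$.

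The index $j^*$ is listed if $j^*\le100|\mathcal W|$ and $p_Z(W)\le\Gamma_0R_{Z'}(W)$. For any probability measures $p,R$, we have $\mathbb E_p(\log(p/R))_+\le\mathrm{KL}(p\|R)+1$. Under (3), Lemma 2 and Markov's inequality thus bound the abstention probability by $1/100+1/5<1/4$.

It remains to check that $W/k$ satisfies (2). The counting measure $\sigma$ of $\tilde Z$ obeys

$$\mathbb Ee^{\pm(\sigma\psi-k\nu\psi)/4}\le e^{k\nu\psi^2/16},\qquad\mathbb Ee^{\sigma\psi^2}\le e^{2k\nu\psi^2}.$$

So with probability $1-n^{-3}$, for all $\psi\in\Psi$,

$$
|\sigma\psi-k\nu\psi|\le\tfrac14k\nu\psi^2+O(\Lambda),\qquad\sigma\psi^2\le2k\nu\psi^2+O(\Lambda).\tag{7}
$$

Combining (7) with Lemma 1 gives (2). ∎

### C.4 Proof of Theorem 2

Let $\bar f(\cdot\mid z)$ be the conditional law of the cell given $X\in S$ and $[X]=z$. Let $\bar\mu(z)=\Pr(X\in S,[X]=z)$. For a pair $(a,a')$, put

$$\mu_0=(\bar f_a+\bar f_{a'})\bar\mu,\qquad\eta=\frac{\bar f_a}{\bar f_a+\bar f_{a'}},$$

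and define

$$
D(q)=\int\big(\sqrt{\eta(1-q)}-\sqrt{(1-\eta)q}\big)^2d\mu_0=\int\operatorname{dist}(e_\eta,\mathbb Re_q)^2d\mu_0 .
$$

**Lemma 3 (One pair).** The algorithm of App. B satisfies

$$
\mathbb ED(\hat q_{aa'})\lesssim\epsilon:=\min_{g\in\mathcal G}D(g)+\frac Ls+L\sqrt{\frac{\Lambda\mu(S)}{s\ell}} .
$$

*Proof.* We may assume $s\ge16$, since $D\le1$. Condition on the history before stage $t$, and write $q=q_t$, $D_t=D(q)$ and $D_*=\min_gD(g)$. The parties hold independent draws from

$$\nu=(1-q)\eta\mu_0,\qquad\nu'=q(1-\eta)\mu_0 .$$

Thus $H^2(\nu,\nu')=D_t$ and $|\nu|+|\nu'|\le\mu(S)$. Put

$$J_j(\phi)=(\nu-\nu')\phi-j(\nu+\nu')\phi^2,\qquad\mathcal E_t=\int\mathrm{KL}\big(\mathrm{Ber}(\eta)\|\mathrm{Ber}(q)\big)d\mu_0 .$$

*Effect of an update.* Add $\phi$, with $|\phi|\le1$, to the logit of $q$. The log-losses of the two cells change by $\log(1+(1-q)(e^{-\phi}-1))$ and $\log(1+q(e^\phi-1))$. These are at most $(1-q)(-\phi+\phi^2)$ and $q(\phi+\phi^2)$. Hence $\mathcal E_t$ falls by at least $J_1(\phi)$. Clipping increases it by at most $2/n$.

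*A good update exists.* Let $\phi^*=\nu/(\nu+\nu')-1/2$. Completing the square gives

$$J_1(\phi)=\Delta(\nu,\nu')/4-(\nu+\nu')(\phi-\phi^*)^2 .$$

At a fixed point, let $\Sigma=\operatorname{diag}(\sqrt{1-q},\sqrt q)$. Let $\varphi_1,\varphi_2$ be the polar angles of $\Sigma e_\eta$ and $\Sigma e_g$. Then

$$|\phi^*-3\phi_g|=|\cos^2\varphi_1-\cos^2\varphi_2|\le|\sin(\varphi_1-\varphi_2)| .$$

Also $(\nu+\nu')/\mu_0=|\Sigma e_\eta|^2$. Since $\Sigma$ is a contraction,

$$|\Sigma e_\eta|^2\sin^2(\varphi_1-\varphi_2)=\operatorname{dist}(\Sigma e_\eta,\mathbb R\Sigma e_g)^2\le\operatorname{dist}(e_\eta,\mathbb Re_g)^2 .$$

Consequently,

$$J_3(\phi_g)=\tfrac13J_1(3\phi_g)\ge D_t/12-D(g)/3.\tag{8}$$

*The receiver finds one.* As $|\phi_g|\le1/6$, we have $(\phi_g\pm2\phi_g^2)^2\le2\phi_g^2$. The bound (7), with $s$ in place of $k$, shows that $\hat\nu'$ satisfies (2) for $\nu'$. Thus, except with probability $O(n^{-2})$, every available estimate obeys

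$$J_3(\phi_g)-4L/k\ \le\ \hat J_k(g)\ \le\ J_1(\phi_g).\tag{9}$$

On this event the stage increases $\mathcal E_t$ by at most $2/n$. Off this event it increases $\mathcal E_t$ by at most $1$.

Suppose $D_t$ exceeds a sufficiently large multiple of $\epsilon$. Let $k$ be the smallest power of two that is at least $96L/D_t$. Then $kD_t\le192L$ and $k\le s/16$. Also $\Lambda k^2\mu(S)/s$ is at most a small multiple of $\ell$. Since $\ell$ is at least a large multiple of $\Lambda L$, condition (3) holds.

With probability at least $1/2$, this $k$ is decoded and (9) holds. By (8), the loss then falls by at least $D_t/24-D_*/3-2/n$. Whether or not $D_t$ is large, we obtain

$$
\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t-\mathbb ED_t/48+O(\epsilon).\tag{10}
$$

*Iteration.* Pointwise, $|e_\eta-e_q|^2\le2\operatorname{dist}(e_\eta,\mathbb Re_q)^2$. So (4) gives $\mathcal E_t\le2(2+\log n)D_t$. Inequality (10) therefore contracts $\mathbb E\mathcal E_t$ by a factor $1-\Omega(1/\log n)$, up to an additive $O(\epsilon)$.

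Since $\mathcal E_0\le1$, taking $T$ a large multiple of $\log^2n$ gives $\mathbb E\mathcal E_T\lesssim\epsilon\log n$. Summing (10) over $T\le t<2T$ now yields $T^{-1}\sum_t\mathbb ED_t\lesssim\epsilon$. ∎

**Lemma 4 (Localized risk).** Let $\mathcal R_S$ be the risk integral restricted to $S$. Under the conditions of Theorem 2,

$$
\mathbb E\mathcal R_S(\hat f)\lesssim N\inf_\zeta\mathcal R_S(f_\zeta)+N^3\Lambda^2\log^5n\,\Big(\frac1n+\sqrt{\frac{\mu(S)}{nb}}\Big).
$$

*Proof.* At a grid point let $u=\sqrt{\bar f}$. For two vectors in the unit disc, the absolute determinant is at most the sum of their distances to any line through the origin. Lagrange's identity and the minimality of $\hat v$ give

$$
|u-\hat v|^2\le2\big(1-\langle u,\hat v\rangle^2\big)=2\sum_{a<a'}(u_a\hat v_{a'}-u_{a'}\hat v_a)^2\le4\big(\mathcal L_x(u)+\mathcal L_x(\hat v)\big)\le8\mathcal L_x(u).
$$

Integrating against $\bar\mu$ gives

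$$\int H^2(\bar f,\hat f)\,d\bar\mu\le8\sum_{a<a'}D_{aa'}(\hat q_{aa'}).$$

For $\zeta_0\in\Theta_0$, put $v=\sqrt{f_{\zeta_0}}$. The candidate for the pair $(a,a')$ spans a line containing $(v_a,v_{a'})$. Hence the approximation errors in Lemma 3 sum to at most $N\int|u-v|^2d\bar\mu$.

Given $\zeta$, choose a nearest $\zeta_0$. By Assumption 1,

$$\int_SH^2\big(f^*(\cdot\mid x),f_{\zeta_0}(\cdot\mid[x])\big)d\mu\le2\mathcal R_S(f_\zeta)+O(n^{-2}).$$

By convexity of $H^2$, the same bound holds for $\int H^2(\bar f,f_{\zeta_0})d\bar\mu$. Apply the triangle inequality along $f^*,f_{\zeta_0},\bar f,\hat f$. Then sum Lemma 3 over pairs and substitute the values of $L$, $s$ and $\ell$. ∎

Taking $S=[-1,1]^d$ proves Theorem 2.

### C.5 Proof of Theorem 4(1)

Put $t_*=\max\{n^{-1/(2+\kappa)},(nb)^{-1/(4+\kappa)}\}$ and $t_j=2^{-j}$. Let $J\le\log_2n$ be the largest index with $t_J\ge t_*$. Divide the pooled records and the bits into $J+1$ equal parts.

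Start with $S_0=[-1,1]^d$. At level $j$, run the algorithm on $S_j$ with a fresh part, obtaining routing probabilities $\hat r_j$. For $j<J$, let $S_{j+1}$ contain the points of $S_j$ whose estimated gap is at most $t_j$. Route the other points of $S_j$ by $\arg\max\hat r_j$. Route all of $S_J$ by $\arg\max\hat r_J$.

Let $e_j=\|\hat r_j-r\|_\infty$, $\omega_j=\mathbb E\mu(S_j)$ and $\delta_j=\mathbb E\int_{S_j}e_j^2\,d\mu$. Lemma 4 and Jensen's inequality give

$$
\delta_j\le\Gamma\big(1/n+\sqrt{\omega_j/(nb)}\big),\qquad\Gamma\asymp N^3\Lambda^2\log^6n.\tag{11}
$$

A point in $S_{j+1}$ has either $\operatorname{gap}\le2t_j$ or $e_j>t_j/2$. Hence

$$\omega_{j+1}\le A(2t_j)^\kappa+4\delta_j/t_j^2 .$$

Write $v_j=\omega_j/t_j^\kappa$. Since $t_j\ge t_*$, (11) implies $\delta_j\le\Gamma t_j^{2+\kappa}(1+\sqrt{v_j})$. Thus

$$v_{j+1}\le2^\kappa\big(2^\kappa A+4\Gamma(1+\sqrt{v_j})\big),\qquad v_0=1 .$$

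By induction, $v_j\lesssim\Gamma^2$ for all $j$.

The pointwise regret at level $j$ is at most $2e_j$. On $S_j\setminus S_{j+1}$, it is positive only if $2e_j>t_j$, so there it is at most $4e_j^2/t_j$. Consequently,

$$
\mathbb E\operatorname{Reg}\le\sum_{j<J}\frac{4\delta_j}{t_j}+2\sqrt{\omega_J\delta_J}
\lesssim\Gamma^2\sum_{j<J}\Big(\frac1{nt_j}+\frac{t_j^{\kappa/2-1}}{\sqrt{nb}}\Big)+\Gamma^2t_*^{1+\kappa}.
$$

Each summand is at most $2t_*^{1+\kappa}+(nb)^{-1/2}\lesssim\varepsilon_\kappa(n,b)$. ∎

### C.6 Key Lemma for the Lower Bounds

For $u\in\mathbb R^M$, let $G_u(x)\propto e^{u_x}$ on $[M]$. Fix a deterministic $b$-bit protocol for two clients holding $n'$ records in total. Let $\Pi_{u,v}$ be its transcript law when they sample from $G_u$ and $G_v$.

Set $U=150$. Give $u$ the prior density $\varphi^2$, where $\varphi(u)=\prod_xU^{-1/2}\cos(\pi u_x/2U)$ on $[-U,U]^M$ and $\varphi=0$ elsewhere.

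**Lemma 5 (An unknown baseline hides a tilt).** Let $\psi\in\mathbb R^M$ be independent of $u$, with $\mathbb E\psi\psi^\top\preceq(4/M)\,\mathrm{Id}$. If $M\ge c_4(b+\sqrt{n'b})$, where $c_4=Ue^U$, then

$$\mathbb E\,\mathrm{TV}(\Pi_{u,u},\Pi_{u,u+\psi})\le1/8 .$$

*Proof.* We may assume $n'\ge1$.

*Step 1: Fisher information when the clients agree.* Write $\Pi_u=\Pi_{u,u}$. Let $\hat G$ be the pooled empirical measure, and let $\tilde G$ be its conditional mean given the transcript. The score of the records is $n'(\hat G-G_u)$. Hence

$$\big\|\nabla_u\sqrt{\Pi_u}\big\|^2=\tfrac{n'^2}4\,\mathbb E\|\tilde G-G_u\|_2^2 ,$$

where the left side sums over transcripts and coordinates. Convexity and independence of the records give

$$n'\,\mathbb E\,\mathrm{KL}(\tilde G\|G_u)\le\sum_jI(X_j;\text{transcript})\le b .$$

On the support of the prior, $G_u(x)\le g:=\max\{e^{2U}/M,\,U/n'\}$. If $\tilde G(x)\le8g$, then

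$$(\tilde G(x)-G_u(x))^2\le16g\big(\sqrt{\tilde G(x)}-\sqrt{G_u(x)}\big)^2 .$$

Otherwise this square is at most $4(\tilde G(x)-4g)_+^2$. Jensen's inequality, $y_+^2\le e^y$ and the binomial moment generating function give

$$\mathbb E(\tilde G(x)-4g)_+^2\le n'^{-2}\,\mathbb Ee^{n'\hat G(x)-4n'g}\le n'^{-2}e^{-2n'g}.$$

By the assumption on $M$,

$$\big\|\nabla_u\sqrt{\Pi_u}\big\|^2\le4gn'b+Me^{-2n'g}\le9M/U^2.\tag{12}$$

*Step 2: shifting both clients.* The map $F(u)=\varphi(u)\sqrt{\Pi_u}$ is Lipschitz and compactly supported, and

$$
\varphi(u)\big(\sqrt{\Pi_{u+\psi}}-\sqrt{\Pi_u}\big)=F(u+\psi)-F(u)-\big(\varphi(u+\psi)-\varphi(u)\big)\sqrt{\Pi_{u+\psi}} .
$$

In $L^2(du)$, the change under translation by $\psi$ is bounded by the norm of the directional derivative. The left side therefore has norm at most $2\|\partial_\psi\varphi\|+\|\varphi\,\partial_\psi\sqrt{\Pi_u}\|$.

We have $\|\partial_\psi\varphi\|^2=\pi^2|\psi|^2/(4U^2)$ and $\mathbb E|\psi|^2\le4$. By (12), $\mathbb E\|\varphi\,\partial_\psi\sqrt{\Pi_u}\|^2\le36/U^2$. Hence

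$$\big(\mathbb EH^2(\Pi_{u,u},\Pi_{u+\psi,u+\psi})\big)^{1/2}\le(2\pi+6)/U\le13/U .$$

*Step 3: shifting one client.* Each transcript corresponds to a rectangle of inputs, so $\Pi_{u,v}=\alpha_u\beta_v$ for nonnegative functions of the transcript. As in [17],

$$
H^2(\Pi_{u,u},\Pi_{u,v})+H^2(\Pi_{v,u},\Pi_{v,v})=4-2\sum(\alpha_u+\alpha_v)\sqrt{\beta_u\beta_v}\le2H^2(\Pi_{u,u},\Pi_{v,v}).
$$

The expected total variation is thus at most $13\sqrt2/U<1/8$. ∎

Under $\Pi_{u,u}$ the transcript is independent of $\psi$. So when the clients sample from $G_u$ and $G_{u+\psi}$, the pair consisting of $\psi$ and the transcript is within total variation $1/8$ of an independent pair. We bound Bayes risks below, so we may fix all coins and the uninformative labels.

### C.7 Proof of Theorem 3

Take $M=\lceil2c_4\sqrt{nb}\rceil$, and identify $x\in[M]$ with the feature $(x/M,x^2/M^2)$. For $J$ uniform on $[M]$, put

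$$\psi(x)=\log\big(1+3e^{-3(x-J)^2}\big),\qquad P_1^X=G_u,\qquad P_2^X=G_{u+\psi}.$$

As a matrix in $(x,J)$, $\psi$ is symmetric and nonnegative, with row sums at most $\log4+6\sum_{j\ge1}e^{-3j^2}<2$. Its operator norm is therefore at most $2$, and Lemma 5 applies.

The odds of client 2 against client 1 are

$$\frac{1+3e^{-3(x-J)^2}}{2\,G_u(e^\psi)},\qquad\text{where }1\le G_u(e^\psi)\le1+\frac{4e^{2U}}M\le\frac65 .$$

The exponent $-3(x-J)^2$ is affine in the features, with coefficients $O(M^2)\le n^3$. So the instance belongs to $\mathcal P(2,2)$. The odds are at least $5/3$ at $x=J$ and at most $3/5$ elsewhere. Thus $\operatorname{gap}\ge1/4$, and the optimal router selects client 2 exactly at $J$.

By Lemma 5, the server's router agrees with the optimal one on all of $[M]$ with probability at most $1/8+1/M\le1/2$. One wrong point costs at least $\frac14\cdot\frac23e^{-2U}/M$. Hence $\mathbb E\operatorname{Reg}\gtrsim1/\sqrt{nb}$.

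A plug-in router errs at $x$ only if $H(f^*(\cdot\mid x),\hat f(\cdot\mid x))\ge1/8$. So $\operatorname{Reg}\le64\mathcal R$, which gives the bound on $\mathcal R$. ∎

### C.8 Proof of Theorem 4(2)

The instances of C.7 satisfy Assumption 2 when $A\ge4^\kappa$. They embed in $\mathcal P(d,C)$ by padding features and splitting components. This gives the lower bound $(nb)^{-1/2}$ for $b\le n$. For $b>n$, that term is below $n^{-(1+\kappa)/(2+\kappa)}$. It remains to prove the bounds $(nb)^{-(1+\kappa)/(4+\kappa)}$ and $n^{-(1+\kappa)/(2+\kappa)}$.

*Construction.* Let $M=2^{d'}\ge16$, $\epsilon=M^{-1/2}$ and $w=\epsilon^\kappa/4$. The features are the cube $\{0,1\}^{d'}\times\{0\}$ and one further point $x_*=(0,\dots,0,-1)$.

Choose a uniform nonzero $J\in\{0,1\}^{d'}$ and an independent uniform sign. On the cube, put $\psi(z)=\pm\epsilon(-1)^{J\cdot z}$. Orthogonality of characters gives $\mathbb E\psi\psi^\top\preceq(2/M)\,\mathrm{Id}$. Set

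$$P_1^X=\tfrac w2G_u+(1-\tfrac w2)\delta_{x_*},\qquad P_2^X=wG_{u+\psi}+(1-w)\delta_{x_*}.$$

On the cube, the odds of client 2 are $e^\psi/G_u(e^\psi)$. Each sign of $\psi$ has $G_u$-mass at least $e^{-2U}/2$. So the optimal router follows the sign of $\psi$, and $\operatorname{gap}\gtrsim\epsilon$ there.

At $x_*$ the odds lie in $[3/7,1/2]$, so the gap is at least $1/3$. The cube has mass $2w/3\le\epsilon^\kappa$. Hence Assumption 2 holds when $A$ is large enough in terms of $\kappa$.

*Membership in the model.* The odds are a function $v(s)\in[3/7,2]$ of the linear statistic $s=J\cdot z+x_{d'+1}\in\{-1,\dots,d'\}$. The matrix $(e^{-3(s-c)^2})_{s,c}$ on this index set differs from the identity by at most $1/10$ in the $\ell_\infty$ operator norm. By a Neumann series, its inverse moves any vector with entries in $[3/7,2]$ by at most $2/9$ in each coordinate.

Thus both $v$ and the constant $1$ are combinations of the functions $e^{-3(s-c)^2}$ with coefficients in $[1/5,3]$. Cancelling the common factor $e^{-3s^2}$ gives the form (1), with $d'+2$ components and coefficients $O(d'^2)$. Below $M\lesssim n$, so the instance lies in $\mathcal P(d,C)$.

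*The communication term.* Suppose $b\le n^{2/(2+\kappa)}$, which is equivalent to $b\le(nb)^{2/(4+\kappa)}$. Let $M$ be the smallest power of two that is at least $2c_4(nb)^{2/(4+\kappa)}$.

Condition on which records lie in the cube. This information is independent of $(u,\psi)$. With probability at least $1/2$, there are $n'\le2nw\le nM^{-\kappa/2}$ such records. Then $M\ge c_4(b+\sqrt{n'b})$, and Lemma 5 applies.

A router independent of $\psi$ errs at each cube point with probability $1/2$. The actual router therefore errs there with probability at least $3/8$. Each error costs $\gtrsim\epsilon w/M$, so

$$\mathbb E\operatorname{Reg}\gtrsim\epsilon w\asymp(nb)^{-(1+\kappa)/(4+\kappa)} .$$

If $b>n^{2/(2+\kappa)}$, this term is smaller than the pooled term, which we treat next.

*The pooled term.* Fix $u=0$ and $J$, leaving only the sign unknown. The two laws of the complete data have Kullback–Leibler divergence $O(nw\epsilon^2)=O(nM^{-1-\kappa/2})$. Take $M\asymp n^{2/(2+\kappa)}$ with a large constant. Their total variation distance is then at most $1/2$, while their optimal routers disagree on the whole cube.

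Even with pooled data, each cube point is therefore misrouted with average probability at least $1/4$. This gives $\mathbb E\operatorname{Reg}\gtrsim\epsilon w\asymp n^{-(1+\kappa)/(2+\kappa)}$ and completes the proof. ∎
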